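# Momentum does not accelerate SGD, even for two convex functions with a common minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** For overparametrized least squares problems with $n$ summands and condition number $\kappa$, stochastic gradient descent (SGD) with a suitable momentum term converges in about $\sqrt{n\kappa}$ steps rather than $\kappa$. No variance reduction is required. We show that this does not extend to smooth strongly convex losses, already for $n=2$. Every time-invariant momentum method with non-negative, non-increasing memory weights needs $\kappa^{1-o(1)}$ gradient evaluations, at every batch size. The exponent matches that of plain SGD. Moreover, any such method which is stable and polynomially faster than SGD on quadratics moves exponentially far from the minimizer on some problem with two summands, with high probability.

## 1 Introduction

Large models are commonly trained by stochastic gradient descent with momentum. For exact gradients, momentum reduces the cost of smooth strongly convex minimization from $\kappa$ to $\sqrt\kappa$ steps (Nesterov, 2004). For stochastic gradients, much less is understood.

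A favorable setting is *interpolation*, where one parameter vector minimizes every summand of the loss. The sampling noise then vanishes at the solution, and SGD converges linearly (Ma et al., 2018). For least squares, Jain et al. (2018) and Liu and Belkin (2020) obtain acceleration by giving the current gradient and the momentum variable separate step sizes. Their methods need about $\sqrt{\tilde\kappa\kappa}$ steps. The *statistical condition number* $\tilde\kappa$ is at most $n$ when there are $n$ equally likely summands.

Jain et al. (2018) raise the question of acceleration for more general convex problems. As Mishkin et al. (2024) point out, the extension given by Liu and Belkin (2020) is not accelerated in general. The simplest open case is that of two summands. There $\nabla^2f_i\preceq2\nabla^2f$ wherever the Hessians exist, so the statistical condition number is at most two at every point.

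In this work, we answer the question negatively for momentum methods:

1. On two smooth strongly convex functions with a common minimizer, momentum SGD needs $\kappa\exp(-O(\sqrt{\log\kappa}))$ gradient evaluations. To our knowledge, the previous lower bound for this class of methods was the deterministic $\Omega(\sqrt\kappa)$.
2. The bound holds for all constant step sizes and batch sizes, for any number of momentum variables, and for power-law memory.
3. Faster parameter choices cause instability. With high probability, the distance to the minimizer grows exponentially for $\Omega(\kappa)$ steps.

## 2 Literature Review

**Acceleration under interpolation.** Beyond the works above, Even et al. (2021) analyze a continuized method for least squares. Bollapragada et al. (2022) and Garg and Dereziński (2026) study classical momentum with minibatches on quadratics. For general convex functions, Vaswani et al. (2019) prove acceleration under a strong growth condition. The constant in that condition can be of order $\kappa$ even for two summands.

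**Limitations of momentum.** Closest to our work are Kidambi et al. (2018) and Liu and Belkin (2020), who show that the heavy ball method and Nesterov's method need not improve on SGD. Assran and Rabbat (2020) show that Nesterov's method can diverge under interpolation. These examples are quadratic, and a second step size repairs them when $n$ is small.

Lower bounds for all algorithms, such as that of Woodworth and Srebro (2021), allow general sampling distributions and do not apply to a bounded number of equally likely summands. Arjevani (2017) studies limitations of methods which do not know the sampled index, without assuming interpolation. With exact gradients, Lessard et al. (2016) and Goujaud et al. (2023) show that heavy ball acceleration fails beyond quadratics, although Nesterov's method succeeds there.

**Related techniques.** Our construction uses the tridiagonal quadratic of Nesterov (2004) as an absorbing harmonic chain, in the spirit of Rubin (1963). We analyze it by a conformal map, as in the gain margin approach to first order methods (Wu et al., 2024). Smoothed maxima of affine functions are standard in lower bounds (Guzmán and Nemirovski, 2015). Feldman (2016) and Amir et al. (2021) use maxima over very many pieces, from which the sample selects one.

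## 3 Algorithms and Lower Bounds

### 3.1 Assumptions

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$ under the following conditions.

1. Each $f_i$ is $L$-smooth and $\mu$-strongly convex. We write $\kappa=L/\mu>1$.
2. All $f_i$ have the same minimizer $w^*$.
3. The estimate $g_k$ is the average of $\nabla f_i(w_k)$ over $b$ indices. All indices are independent and uniformly distributed.

A *momentum method* is a scheme
$$w_{k+1}=w_k-\sum_{t=0}^kc_t\,g_{k-t},\qquad c_0\ge c_1\ge\dots\ge0.\tag{1}$$
The weights may depend on $L,\mu,n$ and $b$ in any way. The main example is
$$v_0=0,\qquad v_{k+1}=\beta v_k+g_k,\qquad w_{k+1}=w_k-\eta g_k-\alpha v_{k+1},\tag{2}$$
with $\alpha,\eta\ge0$ and $0\le\beta\le1$.

Scheme (2) contains SGD ($\alpha=0$), the heavy ball method ($\eta=0$), Nesterov's method ($\alpha=\beta\eta$) and quasi-hyperbolic momentum (Ma and Yarats, 2019). The MaSS method of Liu and Belkin (2020) takes this form after the reparametrization of Gupta et al. (2024, Appendix B.2). Sums of several momentum variables (Lucas et al., 2019) also satisfy (1).

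### 3.2 Momentum for quadratic functions

For comparison, we record the positive result. It is essentially due to Jain et al. (2018) and Liu and Belkin (2020), whose argument we adapt in Appendix B.

**Theorem 1** (Momentum, quadratic case). *Suppose that all $f_i$ are quadratic, $b=1$ and $\kappa\ge n$. If*
$$\gamma=\frac1{\sqrt{n\kappa}},\qquad\eta=\frac1L,\qquad\beta=\frac{1-\gamma}{1+\gamma},\qquad\alpha=\frac\gamma{1+\gamma}\Big(\frac\gamma\mu-\eta\Big),$$
*then scheme (2) satisfies $\mathbb E\|w_k-w^*\|^2\le2\kappa(1-\gamma)^k\|w_0-w^*\|^2$.*

### 3.3 Momentum for general convex functions

**Theorem 2** (Momentum, strongly convex case). *There is a universal constant $C\ge3$ with the following property. Set*
$$T_*=\frac\kappa b\exp\big(-C\sqrt{\log\kappa}\big).$$
*For $n=2$, every method (1) satisfies at least one of these statements.*

- *(a) It is slow. For $f_1=f_2=\frac\mu2w^2$, we have $|w_k|\ge0.99\,|w_0|$ for all $k\le T_*$.*
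- *(b) It is unstable without noise. For some $a\in[\mu,L]$, the iterates for $f_1=f_2=\frac a2w^2$ and $w_0=1$ are unbounded.*
- *(c) It is unstable with noise. There are $f_1,f_2$ as in Section 3.1, in dimension at most $\kappa^C$, and $w_0\ne w^*$ such that with probability at least $1-1/\kappa$,*
$$\|w_k-w^*\|\ge2^{k/T_*-3}\,\|w_0-w^*\|\qquad\text{for all }k\le\kappa/20.$$

The proof is given in Appendix C.

Define the *halving time* of a method as the least $k_0$ such that $\mathbb E\|w_k-w^*\|^2\le\frac12\|w_0-w^*\|^2$ for all $k\ge k_0$ and all problems with $n=2$.

**Corollary 3.** *The halving time of every method (1) is at least $T_*$.*

SGD with step size $1/L$ contracts the distance to $w^*$ by $1-1/\kappa$ in every step. The exponent of $\kappa$ in Corollary 3 is therefore optimal.

| Halving time, $n=2$, $b=1$ | Quadratic | Strongly convex |
|---|---|---|
| SGD | $O(\kappa)$ | $O(\kappa)$ |
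| Best momentum method | $O(\sqrt\kappa\log\kappa)$ | $\kappa^{1-o(1)}$ |

**Remark** (Batching). The required number of gradient evaluations, $bT_*$, does not depend on $b$. Reaching Nesterov's $O(\sqrt\kappa)$ steps requires batches of size $\kappa^{1/2-o(1)}$, although there are only two functions to sample from.

**Remark** (Convex case). Fix $\delta>0$, $b=1$ and a large horizon $k_0$. Apply Corollary 3 with $\kappa=k_0^{1+\delta}$. For any weights, even ones tuned to $k_0$, some problem with $n=2$ and some $k\ge k_0$ satisfy
$$\mathbb E f(w_k)-\min f\ge\frac{L\|w_0-w^*\|^2}{4k_0^{1+\delta}}.$$

### 3.4 Geometric Interpretation

We describe the construction informally. For two quadratics, strong noise can only occur in strongly curved directions, where the gradient step damps it. A non-quadratic function can pass this noise on to flat directions.

Our example has three parts.

- **A chain.** The sampling noise drives the end of a quadratic chain. Its first $m\approx\sqrt{\log\kappa}$ coordinates move randomly through $\mathbb R^m$. The rest of the chain carries energy away, which keeps this motion bounded even for weakly damped methods.
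- **A lattice.** Each lattice cell in $\mathbb R^m$ has its own coordinate, which is pushed while the chain visits that cell. Cells are rarely revisited. After a visit, the function is nearly flat in that coordinate, and momentum carries it far away.
- **A coupling.** The growth of the lattice coordinates increases the sampling noise. This activates a copy of the construction at twice the scale.

## 4 Scope of the Lower Bound

Theorem 2 concerns the methods (1) under independent sampling. It is not an oracle lower bound: deliberately evaluating both summands, or using variance reduction (Allen-Zhu, 2017), restores acceleration. We do not treat parameter schedules, negative weights or adaptive methods.

The hard functions depend on the weights $c_t$. The constant $C$ is large, so the result determines the exponent of $\kappa$ rather than the behavior at moderate condition numbers.

## References

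- Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.
- I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.
- Y. Arjevani. Limitations on variance-reduction and acceleration schemes for finite sums optimization. *NeurIPS*, 2017.
- M. Assran, M. Rabbat. On the convergence of Nesterov's accelerated gradient method in stochastic settings. *ICML*, 2020.
- R. Bollapragada, T. Chen, R. Ward. On the fast convergence of minibatch heavy ball momentum. arXiv:2206.07553, 2022.
- C.-G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete* 5, 1966.
- M. Even et al. Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms. *NeurIPS*, 2021.
- V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.
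- S. Garg, M. Dereziński. Perfect parallelization in mini-batch SGD with classical momentum acceleration. arXiv:2605.18609, 2026.
- B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
- K. Gupta, J. W. Siegel, S. Wojtowytsch. Nesterov acceleration despite very noisy gradients. *NeurIPS*, 2024.
- C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31, 2015.
- P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, A. Sidford. Accelerating stochastic gradient descent for least squares regression. *COLT*, 2018.
- R. Kidambi, P. Netrapalli, P. Jain, S. Kakade. On the insufficiency of existing momentum schemes for stochastic optimization. *ICLR*, 2018.
- L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26, 2016.
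- C. Liu, M. Belkin. Accelerating SGD with momentum for over-parameterized learning. *ICLR*, 2020.
- J. Lucas, S. Sun, R. Zemel, R. Grosse. Aggregated momentum: Stability through passive damping. *ICLR*, 2019.
- J. Ma, D. Yarats. Quasi-hyperbolic momentum and Adam for deep learning. *ICLR*, 2019.
- S. Ma, R. Bassily, M. Belkin. The power of interpolation. *ICML*, 2018.
- A. Mishkin, M. Pilanci, M. Schmidt. Faster convergence of stochastic accelerated gradient descent under interpolation. arXiv:2404.02378, 2024.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- R. J. Rubin. Momentum autocorrelation functions and energy transport in harmonic crystals containing isotopic defects. *Phys. Rev.* 131, 1963.
- S. Vaswani, F. Bach, M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*, 2019.
- B. Woodworth, N. Srebro. An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. *NeurIPS*, 2021.
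- W. Wu, J. Chen, M. Jovanović, T. Georgiou. Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882, 2024.

# Appendix

## A Background material and auxiliary results

### A.1 Cumulative weights

Set $h_t=c_0+\dots+c_{t-1}$ and $H_t=h_1+\dots+h_t$. Then (1) reads
$$w_k=w_0-\sum_{j<k}h_{k-j}\,g_j.\tag{3}$$
The sequence $h_t$ is non-decreasing and concave with $h_0=0$. Hence, for $1\le t\le t'$,
$$h_{t'}\le\frac{t'}th_t,\qquad\frac12th_t\le H_t\le th_t,\qquad H_{t'}\le2\Big(\frac{t'}t\Big)^2H_t.\tag{4}$$

**Lemma 4.** *Let $P_k\ge0$ be non-decreasing, $0\le\mu_j\le\bar\mu$ and $a_k=P_k-\sum_{j<k}h_{k-j}\mu_ja_j$. If $\bar\mu H_t\le1$, then $(1-\bar\mu H_t)P_k\le a_k\le P_k$ for $0\le k\le t$.*

*Proof.* By induction, $0\le a_j\le P_k$ for $j<k$. The sum therefore lies in $[0,\bar\mu H_tP_k]$. ∎

### A.2 Sums of random signs

Let $\xi_{j,l}$ be independent uniform signs and $\zeta_j=b^{-1/2}\sum_{l=1}^b\xi_{j,l}$.

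**Lemma 5.** *Let $a_j\in\mathbb R^m$ be finitely many deterministic vectors.*

1. *Let $\chi_j\in[0,1]$ depend only on the signs before step $j$. If $\sum_ja_{j,i}^2\le V$ for every coordinate $i$, then*
$$\mathbb P\Big(\Big\|\sum_ja_j\chi_j\zeta_j\Big\|>r\Big)\le2m\,e^{-r^2/(2mV)}.$$
2. *Suppose that $\|a_j\|\le1$ and $\sum_j\langle\theta,a_j\rangle^2\ge\varsigma^2\|\theta\|^2$ for all $\theta$. Then for $o\in\mathbb R^m$ and $r\ge\sqrt m$,*
$$\mathbb P\Big(\Big\|\sum_ja_j\zeta_j-o\Big\|\le r\Big)\le(6r/\varsigma)^m.$$

*Proof.* **First claim.** Apply the Azuma–Hoeffding inequality in each coordinate.

**Second claim.** We use the argument of Esseen (1966). The function $J(x)=\int_{-1}^1(1-|\theta|)e^{i\theta x}\,d\theta$ is non-negative, and $J\ge1/2$ on $[-1,1]$. With $Z=\sum_ja_j\zeta_j$, the probability is at most
$$2^m\,\mathbb E\prod_{l=1}^mJ\Big(\frac{Z_l-o_l}r\Big)\le(2r)^m\int_{[-1/r,1/r]^m}\big|\mathbb Ee^{i\langle\theta,Z\rangle}\big|\,d\theta.$$
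On this cube, $|\langle\theta,a_j\rangle|\le1$. Since $0\le\cos x\le e^{-x^2/2}$ on $[-1,1]$, the integrand is at most $e^{-\varsigma^2\|\theta\|^2/2}$. The integral is thus at most $(\sqrt{2\pi}/\varsigma)^m$. ∎

### A.3 Two elementary estimates

**Lemma 6.**

1. *The coefficients of a polynomial $p$ of degree at most $m$ have $\ell^1$-norm at most $40^m\max_{[0,1/6]}|p|$.*
2. *A ball of radius $3\sqrt m$ contains at most $10^{5m}$ points of $\mathbb Z^m$.*

*Proof.* Interpolate $p$ at the nodes $j/(6m)$, $0\le j\le m$. The $j$-th Lagrange polynomial has coefficient norm at most $(7m)^m/(j!\,(m-j)!)$. These bounds sum to $(14m)^m/m!\le40^m$.

For a ball with center $o$, the number of lattice points is at most $e^{9m}\sum_{q\in\mathbb Z^m}e^{-\|q-o\|^2}\le(3e^9)^m\le10^{5m}$. ∎

## B Proofs: quadratic case

*Proof of Theorem 1.* **Set-up.** Take $w^*=0$. Let $A_i$ be the Hessians and $A$ their mean. Since $A_i\preceq LI$ and $A_i\preceq nA$, we have $\mathbb EA_i^2\preceq LA$ and $\mathbb EA_iA^{-1}A_i\preceq nA$.

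Starting from $x=z=w_0$, consider
$$w=\frac{x+\gamma z}{1+\gamma},\qquad x^+=w-\eta g,\qquad z^+=(1-\gamma)z+\gamma w-\frac\gamma\mu g.$$
This is scheme (2), with $x-z=(\gamma/\mu-\eta)v$. Set $\mathscr L=\|x\|^2+\mu\|z\|_{A^{-1}}^2$.

**Step 1.** We have $\mathbb E\|x^+\|^2\le\|w\|^2-\eta\|w\|_A^2$.

**Step 2.** Note that $(1-\gamma)z+\gamma w=w+\frac{1-\gamma}\gamma(w-x)$. Using convexity, $\mu A^{-1}\preceq I$ and $2\langle w,w-x\rangle\ge\|w\|^2-\|x\|^2$, we find
$$\mu\,\mathbb E\|z^+\|_{A^{-1}}^2\le(1-\gamma)\mu\|z\|_{A^{-1}}^2+(1-\gamma)\|x\|^2-\|w\|^2+\frac{n\gamma^2}\mu\|w\|_A^2.$$

**Step 3.** Since $n\gamma^2/\mu=\eta$, adding the two estimates gives $\mathbb E\mathscr L^+\le(1-\gamma)\mathscr L$. Finally, $\|w\|^2\le\kappa\mathscr L$, and initially $\mathscr L\le2\|w_0\|^2$. ∎

## C Proofs: strongly convex case

### C.1 Reductions and parameters

We rescale to $L=1$ and $\mu=1/\kappa$, and assume throughout that (a) and (b) both fail. Let
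$$T=\sup\{t\ge0:\mu H_t\le10^{-3}\}.$$
By Lemma 4, the iterates for $\frac\mu2w^2$ satisfy $|w_k|\ge0.99|w_0|$ up to time $T$. As (a) fails, $T<T_*$ and $T_*\ge1$. In particular $\log\kappa\ge C^2$. By choosing $C$ large, we may therefore assume that $\kappa$ exceeds any universal constant.

Let $K(z)=\sum_{t\ge1}h_tz^t$, which is analytic in the unit disk $\mathbb D$. By (3), the iterates for $\frac a2w^2$ with $w_0=1$ satisfy
$$(1+aK(z))\sum_kw_kz^k=\frac1{1-z}.$$
As (b) fails, $1+aK$ has no zeros in $\mathbb D$ for $a\in[\mu,1]$. Thus $K_\mu=K/(1+\mu K)$ is analytic, and $1+aK_\mu\ne0$ for $0\le a\le1/2$. In other words, $K_\mu$ omits $(-\infty,-2]$.

The Koebe function $z/(1-z)^2$ maps $\mathbb D$ conformally onto $\mathbb C\setminus(-\infty,-1/4]$. For $0<\lambda\le1/8$, there is therefore an analytic $\varphi:\mathbb D\to\mathbb D$ with real coefficients such that
$$\lambda K_\mu=\frac\varphi{(1-\varphi)^2},\qquad\varphi(0)=0.\tag{5}$$
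For $\lambda=1/8$, the Schwarz lemma gives $c_0\le8$. Hence $h_t\le8t$ and $H_t\le8t^2$.

We now fix
$$m=\lceil\sqrt{\log\kappa}\,\rceil,\qquad D=10^{5m},\qquad N=\lfloor\kappa/20\rfloor,\qquad B=\min\{t:H_t\ge D^{33}\},$$
$$\lambda=\frac1{H_B},\qquad\nu=\frac\lambda{D^5},\qquad W=DB,\qquad B'=\Big\lfloor\frac B{D^8}\Big\rfloor,\qquad\sigma^2=bB\lambda D^{11},\qquad R^2=\kappa\sigma^2.$$
Note that $D=\kappa^{o(1)}$ and $D^m\ge\kappa^{10}$. For large $C$,
$$B\ge D^{16},\qquad\mu\le D^{-34}\le\lambda\le D^{-33},\qquad10W\le T\le\frac\kappa{bD^{65}},\qquad H_T\ge\frac\kappa{8000}.\tag{6}$$
The first bound follows from $H_B\le8B^2$. The others follow from $T<T_*$ and from (4), which gives $H_B\le8H_{B-1}$, $H_{10W}\le200D^{36}\le10^{-3}\kappa$ and $H_{T+1}\le8H_T$.

### C.2 The chain

Let $\varphi$ be given by (5) for this $\lambda$. Let $\phi_t\in\mathbb R^m$ be the coefficient of $z^t$ in $(\varphi,\varphi^2,\dots,\varphi^m)$, with $\phi_t=0$ for $t\le0$. We write $\|\cdot\|_2$ for the $\ell^2$-norm of Taylor coefficients. By Parseval's identity, it equals the $L^2$-norm on the unit circle with normalized measure.

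**Lemma 7.** *For $1\le i\le m$, $t\ge0$ and $\theta\in\mathbb R^m$,*
$$\|\varphi^i\|_2^2\le\frac{48}B,\qquad\|(1-z^t)\varphi^i\|_2^2\le\frac{48^2t}{B^2},\qquad\|\phi_t\|\le\frac{44\sqrt m}{B^{3/4}},\qquad\sum_{j=1}^W\langle\theta,\phi_j\rangle^2\ge\frac{\|\theta\|^2}{D^2B}.$$

*Proof.* **Step 1.** We show that
$$|\varphi(z)|\le\min\Big\{1,\frac{48}{B|1-z|}\Big\}.\tag{7}$$
We may assume that $B|1-z|\ge12$. Since the weights are non-increasing, summation by parts gives $|\sum_{t\ge B}c_tz^t|\le2c_B/|1-z|$. Also $c_B\le h_B/B$.

As $K(z)=\frac z{1-z}\sum_tc_tz^t$, we obtain
$$\lambda|K(z)|\le\frac{3\lambda h_B}{|1-z|}\le\frac6{B|1-z|}\le\frac12.$$
Since $\mu\le\lambda$, it follows that $|K_\mu|\le2|K|$. By (5), $|\varphi|\le4\lambda|K_\mu|$, which proves (7).

**Step 2.** For almost all $|\omega|\le\pi$, (7) gives $|\varphi(e^{i\omega})|\le\min\{1,24\pi/(B|\omega|)\}$. The same bound holds for all powers of $\varphi$. Integrating its square proves the first claim.

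The second claim follows from (7) and $\|(1-z^t)/(1-z)\|_2^2=t$. For the third, each Taylor coefficient of a power of $\varphi$ has modulus at most
$$\frac1\pi\int_0^\pi\Big(\frac{24\pi}{B\omega}\Big)^{3/4}d\omega\le44B^{-3/4}.$$

**Step 3.** At $z=e^{-1/B}$ we have $\lambda K\ge1/e$. Hence $\lambda K_\mu\ge\lambda K/(1+\lambda K)\ge1/4$, and so $\varphi\ge1/6$. Thus $\varphi$ takes every value in $[0,1/6]$ on the interval $[0,e^{-1/B}]$.

Let $\|\theta\|=1$ and $\Pi=\sum_i\theta_i\varphi^i=\sum_j\langle\theta,\phi_j\rangle z^j$. By Lemma 6, $|\Pi(z)|\ge40^{-m}$ at some $z$ in this interval. There $\sum_{j\ge1}z^{2j}\le B$. Moreover $\|\Pi\|_2\le7\sqrt{m/B}$ by the first claim.

Splitting the series at $W$ and applying Cauchy–Schwarz gives
$$40^{-m}\le\Big(B\sum_{j=1}^W\langle\theta,\phi_j\rangle^2\Big)^{1/2}+7\sqrt m\,e^{-D}.$$
This implies the last claim. ∎

Let $\Delta$ be the $(N+m)\times(N+m)$ tridiagonal matrix with $2$ on the diagonal and $-1$ next to it. Then $0\preceq\Delta\preceq4I$. We identify $\mathbb R^m$ with the first $m$ coordinates of $\mathbb R^{N+m}$.

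**Lemma 8.** *Let $F_j\in\mathbb R^m$ and*
$$y_k=-\sum_{j<k}h_{k-j}\big(\mu y_j+\lambda\Delta y_j+F_j\big).$$
*Let $u_k$ consist of the first $m$ coordinates of $y_k$. For $k\le N$, the linear map $F\mapsto u$ satisfies*
$$\sum_{j\le k}\|u_j\|^2\le\frac{m^4}{\lambda^2}\sum_{j\le k}\|F_j\|^2.$$
*If $F_j=a_je_1$, then $u_k=-\lambda^{-1}\sum_{j<k}\phi_{k-j}a_j$.*

*Proof.* Consider first the infinite chain, and write $\hat y_i,\hat F_i$ for the generating series of coordinate $i$. By (5), the recursion is equivalent to
$$(1+\varphi^2)\hat y_i-\varphi(\hat y_{i-1}+\hat y_{i+1})=-\lambda^{-1}\varphi\hat F_i,\qquad\hat y_0=0.$$
Substitution shows that its unique solution is
$$\hat y_i=-\frac1\lambda\sum_{l=1}^mG_{il}\hat F_l,\qquad G_{il}=\varphi\,\frac{\varphi^{|i-l|}-\varphi^{i+l}}{1-\varphi^2}.$$
The series $\hat y_{N+m+1}$ is divisible by $z^{N+2}$, so the finite and infinite chains agree up to time $N$.

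For $i,l\le m$, the entry $G_{il}$ is a sum of at most $m$ powers of $\varphi$. The corresponding matrix thus has norm at most $m^2$ throughout $\mathbb D$. Parseval's identity, applied to $F$ truncated at time $k$, gives the first claim. The second follows from $G_{i1}=\varphi^i$. ∎

### C.3 The lattice function

Let $\mathcal Q=\{q\in\mathbb Z^m:\|q\|\le D^4\}$. For $u\in\mathbb R^m$ and $x\in\mathbb R^{\mathcal Q\setminus\{0\}}$, define
$$\Psi(u,x)=\max_{q\in\mathcal Q}\Big\{\langle q,u\rangle-\frac12\|q\|^2+x(q)\Big\},\qquad x(0):=0.$$
Let $\Phi(\cdot)=\min_o\{\Psi(o)+\frac12\|\cdot-o\|^2\}$ be its Moreau envelope. Then $\Phi$ is convex, $1$-smooth and non-negative, and $\Phi(0,0)=0$.

Recall that $\nabla\Phi(o)\in\partial\Psi(o-\nabla\Phi(o))$. Hence
$$\nabla\Phi(u,x)=(\bar q,p),\qquad\bar q=\sum_qp(q)\,q,$$
where $p$ is a probability vector on $\mathcal Q$ supported on the pieces which are maximal at $(u-\bar q,x-p)$. When $p$ is used as a vector in $x$-space, its entry at $0$ is omitted.

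**Lemma 9.** *If $x\le0$, then $\|\bar q\|\le\|u\|$. Suppose in addition that some $q^*\in\mathcal Q$ satisfies $\|q^*-u/2\|\le\sqrt m/2$ and $x(q^*)\ge-1$. Then $p$ is supported within distance $2\sqrt m$ of $u/2$.*

*Proof.* Set $u'=u-\bar q$, and let $p(q)>0$. Comparing the piece $q$ with the piece $0$ gives $\langle q,u'\rangle\ge0$. Averaging yields $\|\bar q\|^2\le\langle\bar q,u\rangle$, which proves the first claim.

Comparing with $q^*$ gives $\|q-u'\|^2\le\|q^*-u'\|^2+4$. With $\delta=\bar q-u/2$ we have $u'=u/2-\delta$, so
$$\|q-u'\|\le\sqrt m/2+\|\delta\|+2.$$
Averaging gives the same bound for $\|\bar q-u'\|=2\|\delta\|$. Thus $\|\delta\|\le\sqrt m/2+2$, and $\|q-u/2\|\le\frac32\sqrt m+6\le2\sqrt m$. ∎

### C.4 The two functions

The variable $w$ consists of a scalar $x^{\rm in}$ and of *stages* $s=0,\dots,4N$. Stage $s$ has coordinates $y^s\in\mathbb R^{N+m}$ and $x^s\in\mathbb R^{\mathcal Q\setminus\{0\}}$. The total dimension is $e^{O(m^2)}=\kappa^{O(1)}$. Let $u^s$ be the first $m$ coordinates of $y^s$, and set $X=(x^{\rm in},x^0,\dots,x^{4N})$.

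Let $\psi$ be the function with $\psi(0)=0$ and $\psi'(t)=\min\{\max\{t,0\},1\}$. The two summands are
$$f_\pm(w)=\frac\mu2\|w\|^2+\sum_{s=0}^{4N}\Big[\frac\lambda2\langle y^s,\Delta y^s\rangle+4^s\nu\,\Phi\big(2^{-s}u^s,2^{-s}x^s\big)+4^s\sigma^2\psi(I_s^\pm)\Big],$$
where
$$I_s^\pm=\psi\Big(\frac{\|X\|}{2^sR}-1\Big)\pm\frac{\sqrt\nu}{2^s\sigma}\langle y^s,e_1\rangle.$$
Initially $x^{\rm in}=-16R$, and all other coordinates vanish.

**Lemma 10.** *Both $f_\pm$ are $1$-smooth, $\mu$-strongly convex and minimized at $0$.*

*Proof.* Since $\psi$ is convex and non-decreasing, all terms are convex. They are also non-negative and vanish at $0$.

The first term of $I_s^\pm$ is $(2^sR)^{-1}$-Lipschitz and $(2^sR)^{-2}$-smooth. Along a line with direction $\dot w$, we therefore have almost everywhere
$$\big(4^s\sigma^2\psi(I_s^\pm)\big)''\le4^s\sigma^2\big(|(I_s^\pm)'|^2+(I_s^\pm)''\big)\le3\mu\|\dot X\|^2+2\nu\|\dot y^s\|^2.$$
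The chain and lattice terms of different stages use disjoint coordinates. The smoothness constant is thus at most $\mu+4\lambda+3\nu+3\mu(4N+1)\le1$. ∎

We now write down the dynamics. The sampled summands are given by the signs $\xi_{k,l}$ of Appendix A.2. Set $(\bar q_k^s,p_k^s)=\nabla\Phi(2^{-s}u_k^s,2^{-s}x_k^s)$.

**The coordinates $X$.** The $X$-gradient of $4^s\sigma^2\psi(I_s^\pm)$ vanishes if $\|X\|\le2^sR$. Otherwise it is $X$ times a factor in $[0,\mu2^sR/\|X\|]$. These factors sum to at most $2\mu$. By (3), there are random scalars $\mu_j\in[\mu,3\mu]$ such that
$$X_k=-P_k-\sum_{j<k}h_{k-j}\mu_jX_j,\tag{8}$$
where
$$P_k=\big(16R,\,(2^sP_k^s)_s\big),\qquad P_k^s=\nu\sum_{j<k}h_{k-j}p_j^s.$$
Every coordinate of $P_k$ is non-negative and non-decreasing in $k$.

**The chains.** Define
$$\chi_k^s=\psi'\Big(\psi\Big(\frac{\|X_k\|}{2^sR}-1\Big)\Big)\in[0,1].$$
Then $\chi_k^s=1$ if $\|X_k\|\ge3\cdot2^sR$. Note that $\psi'$ is $1$-Lipschitz and $\sigma\sqrt{\nu/b}=\lambda D^3\sqrt B$. Hence $2^{-s}y_k^s$ follows the recursion of Lemma 8 with
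$$F_k=\lambda D^3\sqrt B\,\chi_k^s\zeta_k\,e_1+r_k^s,\qquad\|r_k^s\|\le\nu\|\bar q_k^s\|+\nu\|2^{-s}u_k^s\|.\tag{9}$$
The response to the first term is
$$U_k^s=-D^3\sqrt B\sum_{j<k}\phi_{k-j}\,\chi_j^s\zeta_j.$$

Finally, for every integer $s\ge0$, let
$$\tau_s=\inf\{k:\|X_k\|>2^sR\}.$$
Before time $\tau_s$, the coordinates of stage $s$ and their gradients are all zero.

### C.5 Analysis of one stage

For $k\ge W$, let $\tilde U_k^s$ be defined like $U_k^s$, but with $\chi_j^s$ replaced by $1$ for $k-W\le j<k$. Define the set of *used* lattice points by
$$\mathcal V_k^s=\{0\}\cup\{q:p_j^s(q)>1/\kappa\text{ for some }j<k-W\}.$$

**Lemma 11.** *With probability at least $1-1/\kappa$, the following hold for all stages $s$ and all $k,k'\le N$.*

1. $\|U_k^s\|\le D^4$.
2. *$\|U_{k'}^s-U_k^s\|\le1$ if $|k'-k|\le B'$.*
3. *$\|\tilde U_k^s-2q\|>D/6$ if $k\ge W$ and $q\in\mathcal V_k^s$.*

*Proof.* For the first two statements, Lemma 7 allows us to apply Lemma 5.1 with $V=48D^6$ and $V=48^2D^{-2}$, respectively. Each instance fails with probability at most $2m\exp(-D^2/(4608m))\le\kappa^{-10}$.

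For the third, condition on all signs before step $k-W$. This fixes $\mathcal V_k^s$, which has at most $1+\kappa N\le\kappa^2$ elements. It also fixes the terms of $\tilde U_k^s$ with $j<k-W$.

The remaining coefficients are $a_t=-D^3\sqrt B\,\phi_t$ for $1\le t\le W$. By Lemma 7 and $B\ge D^{16}$, they satisfy the hypotheses of Lemma 5.2 with $\varsigma=D^2$. Each $q$ therefore violates the statement with probability at most $D^{-m}\le\kappa^{-10}$.

A union bound over at most $3\kappa^4$ instances completes the proof. ∎

From now on we work on this event. The rest of the argument is deterministic.

**Lemma 12** (Amplification). *Suppose that $\tau_s\le t_0\le\tau_s+3T$ and $t_0+T\le N$. If $\chi_k^s=1$ for $t_0\le k\le t_0+T$, then $\|P_{t_0+T}^s\|\ge24R$.*

*Proof.* **Set-up.** We drop the superscript $s$ and divide the coordinates of the stage by $2^s$. All times below are at most $t_0+T\le\tau_s+4T$.

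**Step 1.** By (4), $\mu H_{4T}\le0.032$. Apply Lemma 4 to the coordinates of this stage in (8), starting from time $\tau_s$. This gives
$$-P_k^s\le x_k\le0.\tag{10}$$

**Step 2.** By (9), (10) and Lemma 9, $\|r_k\|\le2\nu\|u_k\|$. Take $\ell^2$-norms over $\tau_s\le k\le t_0+T$. Lemma 8 then gives
$$\|u-U\|\le\varepsilon\|u\|,\qquad\varepsilon=2m^2D^{-5}\le\tfrac12.$$
Hence $\|u-U\|\le2\varepsilon\|U\|$, and
$$\sum_k\|u_k-U_k\|^2\le4\varepsilon^2\cdot5T\cdot D^8\le T/100.$$

Call a time $k\in[t_0+W,t_0+T/2]$ *good* if $\|u_k-U_k\|\le1$. Since $W\le T/10$, there are at least $T/4$ good times.

**Step 3.** Let $k$ be good. Then $\tilde U_k=U_k$. Let $q^*$ be a lattice point nearest to $u_k/2$. By Lemma 11.1, $q^*\in\mathcal Q$. Since $\|U_k-2q^*\|\le1+\sqrt m$, Lemma 11.3 shows that $q^*$ is not used. By (10) and (4),
$$-x_k(q^*)\le\nu\Big(H_W+\frac{H_{4T}}\kappa\Big)\le\nu\,(2D^2H_B+1)\le1.$$

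By Lemma 9, $p_k$ is supported within distance $2\sqrt m$ of $u_k/2$. The support does not contain $0$, because $\|U_k\|>D/6$. Thus $p_k$ has total mass one in $x$-space.

**Step 4.** Split $[t_0+W,t_0+T/2]$ into at most $T/B'$ intervals, each with at most $B'$ integers. Let $J$ be one of them, with first time $k_J$ and with $n_J$ good times.

By Step 3 and Lemma 11.2, all $p_k$ with good $k\in J$ are supported within distance $3\sqrt m$ of $U_{k_J}/2$. By Lemma 6, this ball contains at most $D$ lattice points. The sum of these $p_k$ therefore has squared norm at least $n_J^2/D$. All entries are non-negative, so
$$\Big\|\sum_{k\text{ good}}p_k\Big\|^2\ge\sum_J\frac{n_J^2}D\ge\frac{(T/4)^2}{D\,T/B'}=\frac{TB'}{16D}.$$

**Step 5.** For good $k$, (4) gives $h_{t_0+T-k}\ge h_T/2\ge H_T/(2T)$. Using (6) and $B'\ge B/(2D^8)$, we conclude that
$$\frac{\|P_{t_0+T}^s\|^2}{R^2}\ge\frac{\nu^2H_T^2B'}{64DT}\cdot\frac1{\kappa bB\lambda D^{11}}\ge\frac1{128\cdot8000^2}\cdot\frac\kappa{bTD^{64}}\ge\frac D{128\cdot8000^2}\ge24^2.\qquad∎$$

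### C.6 Proof of Theorem 2

**Set-up.** Since $\|X_0\|=16R$, we have $\tau_0=\dots=\tau_3=0$. Call $s\ge3$ *regular* if $\tau_s\le N$ and $\tau_{r+1}\le\tau_r+T$ for all $r<s$. Then $s=3$ is regular, and every regular $s$ satisfies $\tau_s\le(s-3)T$.

From (3), $h_t\le8t$ and $\|g_j\|\le\|w_j\|$, induction gives $\|w_k\|\le16^k\|w_0\|=2^{4k+4}R$. Hence $\tau_s\le N$ implies $s\le4N+3$. In particular, stage $s-3$ exists for every regular $s$.

**Step 1.** Let $s$ be regular and $\tau_s\le k\le\min\{\tau_{s+1},\tau_s+T\}$. We claim that
$$\|X_k+P_k\|\le2^{s-2}R,\qquad\|X_k\|\ge2^{s-1}R.\tag{11}$$

Consider $j\ge0$ with $iT<k-j\le(i+1)T$. If $i=0$, then $j<\tau_{s+1}$. If $i\ge1$, then $j<\tau_s-(i-1)T$, which forces $i\le s-3$ and $j<\tau_{s+1-i}$. In both cases $\|X_j\|\le2^{s+1-i}R$. By (8) and (4),
$$\|X_k+P_k\|\le3\mu\sum_{i\ge0}2(i+1)^2H_T\,2^{s+1-i}R=144\,\mu H_T\,2^sR\le2^{s-2}R.$$

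This bound holds in particular at time $\tau_s$. Since $\|P_k\|$ is non-decreasing,
$$\|X_k\|\ge\|P_{\tau_s}\|-2^{s-2}R\ge\|X_{\tau_s}\|-2^{s-1}R\ge2^{s-1}R.$$

**Step 2.** Let $s$ be regular with $\tau_s+T\le N$. We claim that $\tau_{s+1}\le\tau_s+T$.

Suppose otherwise. Then (11) holds on all of $[\tau_s,\tau_s+T]$, so $\chi_k^{s-3}=1$ there. Lemma 12 applies to stage $s-3$ with $t_0=\tau_s$ and gives
$$\|P_{\tau_s+T}\|\ge2^{s-3}\cdot24R=3\cdot2^sR.$$
By (11), $\|X_{\tau_s+T}\|>2^{s+1}R$. This contradicts $\tau_{s+1}>\tau_s+T$.

**Step 3.** By Step 2 and induction, every $s\ge3$ with $\tau_s\le N$ is regular. Given $k\le N$, take the largest $s$ with $\tau_s\le k$. Step 2 shows that $k<\tau_s+T\le(s-2)T$. By (11),
$$\|w_k\|\ge2^{s-1}R=2^{s-5}\|w_0\|\ge2^{k/T-3}\|w_0\|.$$
Since $w^*=0$ and $T<T_*$, statement (c) holds. ∎

*Proof of Corollary 3.* The halving time is at least one, so we may assume $T_*>1$. The claim is immediate in cases (a) and (b).

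In case (c), $\log\kappa>C^2$ and hence $T_*\le\kappa e^{-C^2}$. Thus $k=\lceil4T_*\rceil$ is at most $\kappa/20$. At this time,
$$\mathbb E\|w_k-w^*\|^2\ge4\Big(1-\frac1\kappa\Big)\|w_0-w^*\|^2>\frac12\|w_0-w^*\|^2.\qquad∎$$
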